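# Normalizing Flows with Radial Layers Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A radial layer pushes space away from one point or pulls it toward that point. It is one of the original building blocks of normalizing flows. *Can a stack of radial layers approximate every density, and how deep must it be?* Kong and Chaudhuri posed this question in 2020. We prove that radial flows are **universal in every dimension**, in total variation and in KL divergence. For $\beta$-Hölder targets on $\mathbb R^d$, depth $\tilde O(\varepsilon^{-d/\beta})$ gives error $\varepsilon$. This depth is **optimal up to logarithms** among flows with polynomially bounded parameters and conditioning, and penalized maximum likelihood attains the minimax rate up to logarithms. For targets with a bounded ratio to the Gaussian and no smoothness, we obtain **Lipschitz constants independent of the dimension**. The construction builds on the Coulomb gradient descent of Daneshmand and Soleymani and on its proximal inverse.

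## 1 Introduction

If each layer of a generative model may only expand or contract space around a single point, which distributions can the model reach? This model is the radial flow of Rezende and Mohamed (2015), a stack of diffeomorphisms

$$
x\mapsto x+\frac{b\,(x-z)}{\alpha+|x-z|},\qquad z\in\mathbb R^d,\quad \alpha>0,\quad b>-\alpha. \tag{1}
$$

A layer has $d+2$ parameters and an explicit Jacobian determinant. Kong and Chaudhuri (2020, Question Q2) asked which targets such a stack approximates in total variation, and with how many layers. To our knowledge, both parts of the question have remained open for radial flows. There are three obstacles. To first order, the layers produce only gradient fields. Each layer moves all of space and is not smooth at its center. Finally, Euler discretization of a known transport multiplies the depth by a power of the inverse accuracy.

We answer the question using an idea of Daneshmand and Soleymani (2025). They move data to a fixed distribution by gradient descent on a Coulomb energy, and they generate samples by inverting the descent. The force that one particle exerts on a new sample is radial, so their sampler is close to a deep radial flow. We show that a bounded number of layers (1) can play the role of a particle. Coulomb descent is also self-correcting: later steps repair the errors of earlier ones. A polylogarithmic number of low-accuracy steps therefore suffices, and this gives the optimal exponent for the depth.

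## 2 Method

Let $\gamma$ be the standard Gaussian density, and let $T$ denote a map from data to noise. Density estimation stacks layers in this direction, and variational inference stacks them in the opposite one. We therefore fix either of two conventions. A *flow* is a finite composition of the maps (1), or it is a finite composition of their inverses. **All statements hold under both conventions**, and "layer" refers to the chosen type.

The model density is the law of $T^{-1}(Z)$ for $Z\sim\gamma$, namely

$$
q_T=J_T\,\gamma,\qquad J_T(x):=\det\nabla T(x)\,\frac{\gamma(T(x))}{\gamma(x)},\qquad J_{S\circ T}=(J_S\circ T)\,J_T .
$$

For a target $p=f\gamma$, the goal is $J_T\approx f$.

The Coulomb energy of Daneshmand and Soleymani has a uniform ball as its equilibrium. To obtain a Gaussian equilibrium, we replace the Laplacian by $\mathcal L=\Delta-x\cdot\nabla$. After applying $T$, the data have density $(1+g)\gamma$, where $g=(f/J_T-1)\circ T^{-1}$. A gradient step on the energy $\frac12\int g\,(-\mathcal L)^{-1}g\,d\gamma$ is the map $\Phi=I+\delta\nabla u$ with $\mathcal Lu=g$. To first order in $\delta$, we have $J_\Phi=1+\delta g$, and hence

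$$
J_{\Phi\circ T}=(1-\delta)J_T+\delta f. \tag{2}
$$

Thus the error $J_T-f$ contracts, whatever produced it.

The next proposition implements small gradient steps with radial layers. We write $\|\cdot\|_\sigma$ for the Hölder norm of order $\sigma$ on $\mathbb R^d$, and $B_\rho$ for the centered open ball of radius $\rho$.

**Proposition 1.** *Fix an integer $m\ge2$. There are constants $c,C\geq 1$, depending only on $d$ and $m$, with the following property. Let $K\ge C$ and $\rho\ge1$. Let $U$ be smooth and supported in $B_\rho$, with $\|U\|_{m+2}\le a\le K^{-c}$. Then some flow $\Phi$ of depth at most $K^c\rho^d$ satisfies*

$$
\|\Phi-I-\nabla U\|_m\le Ca/K .
$$

*Its layers have $1/K\le\alpha\le C/K$, $|b|\le\alpha/2$ and $|z|\le\rho$. Each of its initial segments is $2$-bi-Lipschitz.*

For smooth targets, the construction repeats three steps.

*(1) Potential:* Compute the Coulomb potential of the current residual, and split it into dyadic scales down to about $\varepsilon^{1/\beta}$.

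*(2) Particles:* Implement the gradient step at each scale by Proposition 1, finest scale first, with $K$ polylogarithmic in $1/\varepsilon$.

*(3) Feedback:* Add the implementation error to the residual, where (2) contracts it.

## 3 Theory

For $\beta>0$ and $B\ge2$, let $\mathcal P(\beta,B)$ be the set of densities $f\gamma$ with $f\ge1/B$ and $\|f\|_\beta\le B$. For $N,D\ge2$, let $\mathcal F(N,D)$ be the set of flows of depth at most $N$ with two properties:

- every layer has $1/D\le\alpha\le D$, $|b|\le\alpha/2$ and $|z|\le D$;
- every run of consecutive layers is $D$-bi-Lipschitz.

### 3.1 Forward Descent for Smooth Targets

**Theorem 2.** *There are $C,\varepsilon_0>0$, depending only on $d,\beta,B$, such that for every $p\in\mathcal P(\beta,B)$ and $\varepsilon\le\varepsilon_0$ there is a flow*

$$
T\in\mathcal F\big(\varepsilon^{-d/\beta}\log^C(1/\varepsilon),\ \varepsilon^{-1/\beta}\log^C(1/\varepsilon)\big)
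$$

*with the following properties.*

1. *$|\log(q_T/p)|\le\varepsilon$ on $B_{\log(1/\varepsilon)}$, and $|\log(q_T/p)|\le C(1+|x|)$ everywhere.*
2. *$\mathrm{KL}(p\|q_T)$, $\mathrm{KL}(q_T\|p)$ and $\chi^2(p\|q_T)$ are at most $C\varepsilon^2$.*
3. *Every run of consecutive layers is $C$-bi-Lipschitz.*

The tail bound in the first property does not depend on $\varepsilon$. This lets us pass to arbitrary targets, even in KL divergence.

**Corollary 3.** *Let $p$ be any probability density on $\mathbb R^d$, and take infima over all flows.*

1. *$\inf_T\mathrm{TV}(p,q_T)=0$.*
2. *$\inf_T\mathrm{KL}(p\|q_T)$ equals $0$ if $\mathrm{KL}(p\|\gamma)<\infty$, and equals $\infty$ otherwise.*
3. *$\inf_T\mathrm{KL}(q_T\|p)=0$ if $\log p\in L^2(\gamma)$.*

By the last statement, the radial family of Rezende and Mohamed closes the variational gap for every posterior whose log-density grows at most polynomially.

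### 3.2 Inverse Descent for Rough Targets

The constants in Theorem 2 depend on the smoothness and on the dimension. If the conditioning may depend on the accuracy, both dependencies disappear.

**Theorem 4.** *There is an absolute constant $C$ with the following property. For every $d$, $M\ge2$, $\varepsilon\le1/4$ and every density $p\le M\gamma$ on $\mathbb R^d$, some flow $T$ satisfies*

$$
\mathrm{TV}(p,q_T)\le\varepsilon,\qquad \mathrm{Lip}(T^{-1})\le\frac{C\log M}{\varepsilon},\qquad \mathrm{Lip}(T)\le\frac{CM\log(1/\varepsilon)}{\varepsilon}.
$$

For example, $p$ may be the Gaussian conditioned on any measurable set of mass $1/M$. The proof uses the proximal problem with which Daneshmand and Soleymani invert a gradient step. Here that problem need not be convex, but we show that its solutions cover almost all of the Gaussian mass.

The order $1/\varepsilon$ for the generator is necessary for every architecture. Let $p$ be $\gamma$ conditioned on $|x_1|\ge1$. By Gaussian isoperimetry, an $L$-Lipschitz generator with mass near $1/2$ on each side puts mass at least $c\min(1,1/L)$ in the gap (Salmona et al., 2022).

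### 3.3 Optimal Depth and Sample Complexity

Let $H^2(p,q)=\int(\sqrt p-\sqrt q)^2$.

**Theorem 5.** *(i) Suppose that $\varepsilon$ is small and that every $p\in\mathcal P(\beta,B)$ is within total variation $\varepsilon$ of some $q_T$ with $T\in\mathcal F(N,D)$. Then $N\log(ND/\varepsilon)\ge c\,\varepsilon^{-d/\beta}$.*

*(ii) There is $\lambda_d$, depending only on $d$, with the following property. Given i.i.d. samples $X_1,\dots,X_n$ from $p$, let $(\hat N,\hat T)$ maximize*

$$
\sum_{i=1}^n\log q_T(X_i)-\lambda_dN\log n\qquad\text{over }2\le N\le n,\ T\in\mathcal F(N,n).
$$

*Then, for all $\beta,B$ and all large $n$,*

$$
\sup_{p\in\mathcal P(\beta,B)}\mathbb E\,H^2(p,q_{\hat T})\le n^{-\frac{2\beta}{2\beta+d}}\log^Cn .
$$

*Every estimator has worst-case risk at least $c\,n^{-2\beta/(2\beta+d)}$. Here $c,C>0$ depend only on $d,\beta,B$.*

The estimator does not need to know $\beta$ or $B$.

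## 4 Related works

**Flows with elementary layers.** Tabak and Turner (2013) estimated densities by composing local radial maps. Kong and Chaudhuri (2020) proved that planar flows are universal on the line. For radial flows, they gave a necessary condition for exact transport. Gerdes and Cheng (2026) revisited radial architectures empirically. Ruiz-Balet and Zuazua (2024) and Geshkovski and Ruiz-Balet (2026) obtain total variation guarantees from piecewise affine ReLU layers. Their constructions move polyhedral cells exactly, which the layers (1) cannot do.

Summing vector fields by composing small steps is a standard device (Li et al., 2023). Álvarez-López et al. (2026) study how point interpolation relates to distributional universality. We know of no earlier depth bound for radial flows.

**Conditioning.** The universal coupling flows of Teshima et al. (2020) and Koehler et al. (2021) are ill-conditioned. Lee et al. (2021) obtain well-conditioned flows for log-concave targets with Gaussian padding. Iske and Schönlieb (2026) show that bi-Lipschitz flows are dense in $L^1$, with constants that depend on a smoothed target. The constants in Theorem 4 are uniform over all targets with a given ratio bound, in all dimensions.

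**Statistical rates.** Wang and Marzouk (2022) prove minimax rates for nonparametric triangular maps. The rates of Marzouk et al. (2024) for likelihood-trained neural ODEs have a suboptimal exponent. Theorem 5 attains the optimal exponent with layers of fixed size.

**Coulomb flows and transport.** The linear law (2) is classical for Newtonian interactions (Bertozzi et al., 2012), and it parallels the construction of Dacorogna and Moser (1990). Boufadène and Vialard (2023) and Chizat et al. (2026) prove exponential convergence of exact Coulomb flows on compact spaces. Our logarithmic Lipschitz estimate follows Yudovich (1963). The proof of Theorem 4 combines displacement concavity (McCann, 1997), the Alexandrov–Bakelman–Pucci contact argument (Caffarelli and Cabré, 1995), and an envelope in the style of Lasry and Lions (1986).

## 5 Future works

**Unrestricted parameters.** The lower bound in Theorem 5 matches Theorem 2 up to logarithms when $D$ is polynomial in $1/\varepsilon$. It does not exclude shallower flows with exponentially large parameters or conditioning.

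**Dimension.** Theorem 4 controls the conditioning but gives no depth bound. It would be useful to identify targets for which the depth is polynomial in $d$.

**Training.** Theorem 5 concerns a global maximizer of the penalized likelihood. We do not show that gradient methods find it.

## References

- Álvarez-López, Cheng, Zhang, Li (2026). Point interpolation and distributional universality in flow-based generative models. arXiv:2611.04207.
- Bertozzi, Laurent, Léger (2012). Aggregation and spreading via the Newtonian potential: the dynamics of patch solutions. *Math. Models Methods Appl. Sci.*
- Boufadène, Vialard (2023). On the global convergence of Wasserstein gradient flow of the Coulomb discrepancy. arXiv preprint.
- Caffarelli, Cabré (1995). *Fully Nonlinear Elliptic Equations.*
- Chizat, Colombo, Colombo, Fernández-Real (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
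- Cordero-Erausquin, Figalli (2019). Regularity of monotone transport maps between unbounded domains. *Discrete Contin. Dyn. Syst.*
- Dacorogna, Moser (1990). On a partial differential equation involving the Jacobian determinant. *Ann. Inst. H. Poincaré C.*
- Daneshmand, Soleymani (2025). Data generation without function estimation. arXiv:2507.08239.
- Gerdes, Cheng (2026). Analytic bijections for smooth and interpretable normalizing flows. arXiv:2601.10774.
- Geshkovski, Ruiz-Balet (2026). Constructive conditional normalizing flows. arXiv:2602.08606.
- Hörmander (1976). The boundary problems of physical geodesy. *Arch. Ration. Mech. Anal.*
- Iske, Schönlieb (2026). Expressivity of bi-Lipschitz normalizing flows: a score-based diffusion perspective. arXiv:2605.06172.
- Koehler, Mehta, Risteski (2021). Representational aspects of depth and conditioning in normalizing flows. *ICML.*
- Kong, Chaudhuri (2020). The expressive power of a class of normalizing flow models. *AISTATS.*
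- Lasry, Lions (1986). A remark on regularization in Hilbert spaces. *Israel J. Math.*
- Lee, Pabbaraju, Sevekari, Risteski (2021). Universal approximation for log-concave distributions using well-conditioned normalizing flows. arXiv:2107.02951.
- Li, Lin, Shen (2023). Deep learning via dynamical systems: an approximation perspective. *J. Eur. Math. Soc.*
- Marzouk, Ren, Wang, Zech (2024). Distribution learning via neural differential equations: a nonparametric statistical perspective. *JMLR.*
- McCann (1997). A convexity principle for interacting gases. *Adv. Math.*
- Rezende, Mohamed (2015). Variational inference with normalizing flows. *ICML.*
- Ruiz-Balet, Zuazua (2024). Control of neural transport for normalising flows. *J. Math. Pures Appl.*
- Salmona, De Bortoli, Delon, Desolneux (2022). Can push-forward generative models fit multimodal distributions? *NeurIPS.*
- Tabak, Turner (2013). A family of nonparametric density estimation algorithms. *Comm. Pure Appl. Math.*
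- Teshima, Ishikawa, Tojo, Oono, Ikeda, Sugiyama (2020). Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS.*
- Tsybakov (2009). *Introduction to Nonparametric Estimation.*
- Wang, Marzouk (2022). On minimax density estimation via measure transport. arXiv preprint.
- Yudovich (1963). Non-stationary flow of an ideal incompressible liquid. *USSR Comput. Math. Math. Phys.*

# Appendix

## A Preliminaries

**Notations.** The norm $\|g\|_0$ is the supremum norm. For an integer $k$ and $k<\sigma\le k+1$, the norm $\|g\|_\sigma$ is the maximum of $\|\nabla^ig\|_0$ over $i\le k$ and of the $(\sigma-k)$-Hölder seminorm of $\nabla^kg$. Derivatives are measured in operator norm. We write $\bar g=\int g\,d\gamma$.

In Appendices A and B, $m=\lceil\beta\rceil+3$ and $\nu=\min(\beta,1)$. Constants $C$ depend only on $d,\beta,B$ and the Hölder exponents involved.

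Conjugating a layer by $x\mapsto y+\ell x$ replaces its parameters by $(y+\ell z,\ell\alpha,\ell b)$. Flows can therefore be translated and rescaled.

**Hölder calculus.** We use the following standard facts (Hörmander, 1976, Appendix A).

- **(H1)** $\|gh\|_\sigma\le C\|g\|_\sigma\|h\|_\sigma$. Also, $\|1/g\|_\sigma$ is bounded in terms of $\|g\|_\sigma$ and $\inf g>0$.
- **(H2)** Let $T$ be $\Lambda$-Lipschitz with $\Lambda\ge1$. Then $\|g\circ T\|_\sigma\le\Lambda^\sigma\|g\|_\sigma$ for $\sigma\le1$, and $\|g\circ T\|_\sigma\le C_\Lambda\|g\|_\sigma(1+\|T-I\|_\sigma)$ for $\sigma>1$.
- **(H3)** If $T$ is a $\Lambda$-bi-Lipschitz diffeomorphism and $\sigma\ge1$, then $\|T^{-1}-I\|_\sigma$ is bounded in terms of $\Lambda$ and $\|T-I\|_\sigma$.
- **(H4)** If $\ell\le1$ and $\|\nabla^iZ\|_0\le a\ell^{\sigma-i}$ for $0\le i\le\lceil\sigma\rceil$, then $\|Z\|_\sigma\le Ca$.

**The Coulomb potential.** Let $P_tg(x)=\mathbb E\,g(e^{-t}x+\sqrt{1-e^{-2t}}Z)$ be the semigroup generated by $\mathcal L$. Define

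$$
u(x)=-\int_0^\infty\big(P_tg(x)-P_tg(0)\big)\,dt .
$$

Fix a smooth kernel $\kappa$ supported in $B_1$, with integral one and vanishing moments of orders $1,\dots,m$. Put $\ell_j=2^{-j}$, $\kappa_j=\ell_j^{-d}\kappa(\cdot/\ell_j)$ and $u_j=\kappa_j*u$.

**Lemma 6.** *If $\|g\|_\beta<\infty$, then $\mathcal Lu=g-\bar g$ and*

$$
\|\nabla^2u\|_0\le C\big(\lambda^\nu\|g\|_\nu+\log(e/\lambda)\|g\|_0\big)\qquad(0<\lambda\le1), \tag{3}
$$

$$
\|\nabla u\|_{\sigma+1/2}\le C\|g\|_\sigma\qquad(0\le\sigma\le\beta), \tag{4}
$$

$$
\|\nabla^i(u_j-u_{j-1})\|_0\le C\ell_j^{\beta+2-i}\|g\|_\beta\qquad(j\ge1,\ 0\le i\le m+2). \tag{5}
$$

*Proof.* The function $P_tg$ is a Gaussian convolution of $g$, evaluated at $e^{-t}x$. The usual convolution bounds give $\|P_tg\|_\beta\le\|g\|_\beta$ and

$$
\|\nabla P_tg\|_{\sigma'}\le Ce^{-t}\min(t,1)^{-(\sigma'+1-\sigma)_+/2}\|g\|_\sigma . \tag{6}
$$

For (3), take $\sigma'=1$, with $\sigma=\nu$ when $t<\lambda^2$ and $\sigma=0$ otherwise. These bounds also justify differentiating under the integral, so $\mathcal Lu=-\int_0^\infty\partial_tP_tg\,dt=g-\bar g$. For (4), take $\sigma'=\sigma+1/2$ and integrate in $t$.

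For (5), the kernel $\nabla^i(\kappa_j-\kappa_{j-1})$ annihilates polynomials of degree at most $m$. It is supported in $B_{2\ell_j}$ and has $L^1$ norm at most $C\ell_j^{-i}$. By Taylor's theorem, its convolution with $P_tg$ is at most

$$
C\ell_j^{-i}\min\big(\ell_j^\beta\|g\|_\beta,\ \ell_j^m\|\nabla^mP_tg\|_0\big).
$$

Integrate the first bound over $t<\ell_j^2$. Integrate the second over $t\ge\ell_j^2$, using (6) and $m-\beta>2$. ∎

## B Proof of Theorem 2

Throughout this section, $R=\log(1/\varepsilon)$, and $\varepsilon$ is small in terms of $d,\beta,B$. The following lemma implements one Coulomb step. It separates the error into a part $e$ that we feed back and a much smaller part $e'$ that we discard.

**Lemma 7.** *There is $c_0=c_0(d,\beta)\ge9$ such that the following holds with $\delta=R^{-c_0}$. If $A:=\|g\|_\beta\le R$, there is a flow $\Phi=I+\delta V$ of depth at most $R^C\varepsilon^{-d/\beta}$ with $\delta\|\nabla V\|_0\le1/2$ and the following properties.*

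- *(a) $\|\nabla V\|_0\le C(\lambda^\nu\|g\|_\nu+\log(e/\lambda)\|g\|_0)+A/R$ for $0<\lambda\le1$.*
- *(b) $\|V\|_{\sigma+1/2}\le C\|g\|_\sigma+A/R$ for $0\le\sigma\le\beta$.*
- *(c) On $B_{2R}$ we have $J_\Phi=1+\delta(g-\bar g+e+e')$. Here $e$ is defined on $\mathbb R^d$, $\|e\|_\beta\le A/R$, and $|e'|\le\varepsilon A/R$.*
- *(d) The layers have $\varepsilon^{1/\beta}R^{-C}\le\alpha\le C$, $|b|\le\alpha/2$ and $|z|\le3R$. All initial segments are $4$-bi-Lipschitz.*

*Proof of Theorem 2.* We maintain a flow $T_k$ and a Hölder function $F_k$ that approximates $J_{T_k}$. Start from $T_0=I$ and $F_0=1$. At step $k$, apply Lemma 7 to

$$
g_k=(f/F_k-1)\circ T_k^{-1},
$$

obtaining $\Phi_k,V_k,e_k,e_k'$. Then set

$$
T_{k+1}=\Phi_k\circ T_k,\qquad F_{k+1}=F_k\cdot\big(1+\delta(g_k-\bar g_k+e_k)\big)\circ T_k .
$$

This gives the perturbed form of (2):

$$
F_{k+1}=(1-\delta)F_k+\delta f+\delta r_k,\qquad r_k:=F_k\,(e_k\circ T_k-\bar g_k). \tag{7}
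$$

Let $w_k=(1-\delta/2)^k$, so that $\delta\sum_kw_k\le2$. We stop at the first index $k_*$ with $w_{k_*}\le\varepsilon$. We prove by induction on $k\le k_*$ that

$$
\|g_l\|_\beta\le Rw_l,\qquad \|r_l\|_\beta\le\frac{w_l}{4B}\qquad\text{for all }l<k. \tag{8}
$$

The case $k=0$ is vacuous. Assume (8). No constant below depends on $k$ or $\varepsilon$.

*Step I. The residual contracts.* By (7) and (8), for $l\le k$,

$$
\|F_l-f\|_\beta\le(B+1)w_l,\qquad F_l\ge\frac1B-\frac{\delta}{4B}\sum_iw_i\ge\frac1{2B}. \tag{9}
$$

By (H1), $G_l:=f/F_l-1$ satisfies $\|G_l\|_\beta\le Cw_l$. In particular, $\|g_l\|_0\le Cw_l$. Property (b) with $\sigma=0$ then gives $\|T_l-I\|_0\le C$ for $l\le k$.

*Step II. The flow stays well conditioned.* Both $T_l$ and its inverse are $\Lambda_l$-Lipschitz, where $\Lambda_l=\prod_{i<l}(1+2\delta\|\nabla V_i\|_0)$. By (H2), $\|g_l\|_\nu\le Cw_l\Lambda_l^\nu$. Property (a) with $\lambda=1/\Lambda_l$ gives $\|\nabla V_l\|_0\le Cw_l(1+\log\Lambda_l)$ for $l<k$. Therefore

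$$
1+\log\Lambda_{l+1}\le(1+C\delta w_l)(1+\log\Lambda_l).
$$

It follows that $\Lambda_l\le C$ and $\|g_l\|_\nu\le Cw_l$ for all $l\le k$.

*Step III. Higher derivatives.* Suppose that $1\le\sigma<\beta$ and $\|g_l\|_\sigma\le Cw_l$ for all $l\le k$. Put $\sigma'=\min(\sigma+1/2,\beta)$. By (b), $\|V_l\|_{\sigma'}\le Cw_l$ for $l<k$. Since $T_{l+1}=T_l+\delta V_l\circ T_l$, (H2) gives

$$
1+\|T_{l+1}-I\|_{\sigma'}\le(1+C\delta w_l)(1+\|T_l-I\|_{\sigma'}).
$$

Hence $\|T_l-I\|_{\sigma'}\le C$ for $l\le k$. By (H3) and (H2), $\|g_l\|_{\sigma'}=\|G_l\circ T_l^{-1}\|_{\sigma'}\le Cw_l$. Starting from Step II, at most $2\beta$ repetitions give

$$
\|g_l\|_\beta\le Cw_l,\qquad\|T_l-I\|_{\max(\beta,1)}\le C\qquad(l\le k). \tag{10}
$$

*Step IV. The discarded error is small.* By Step I, $T_l(B_R)\subset B_{2R}$. On $B_R$, the factors that update $J_{T_l}$ and $F_l$ are both at least $1/2$, and they differ by $\delta e_l'\circ T_l$. By (c) and (10),

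$$
\sup_{B_R}|\log(J_{T_k}/F_k)|\le\sum_{l<k}2\delta\varepsilon\|g_l\|_\beta/R\le C\varepsilon/R. \tag{11}
$$

Both $f$ and $J_{T_k}$ have Gaussian mean one. A change of variables therefore gives

$$
\bar g_k=\int(f/F_k-1)J_{T_k}\,d\gamma=\int f\,(J_{T_k}/F_k-1)\,d\gamma .
$$

By (11), the ball $B_R$ contributes at most $C\varepsilon/R$ to the last integral. Its complement contributes at most $C\gamma(\{|x|\ge R-C\})\le\varepsilon/R$. Thus $|\bar g_k|\le C\varepsilon/R$.

*Step V. Closing the induction.* Let $k<k_*$, so that $w_k>\varepsilon$. By (10), $\|g_k\|_\beta\le Cw_k\le Rw_k$, so Lemma 7 applies. By (c), (9), (10) and Step IV,

$$
\|r_k\|_\beta\le C(\|e_k\|_\beta+|\bar g_k|)\le Cw_k/R\le w_k/(4B).
$$

This proves (8) for $k+1$.

*Step VI. Conclusion.* Let $T=T_{k_*}$. Since $k_*\le3R/\delta$, its depth is at most $R^C\varepsilon^{-d/\beta}$. By (d) and Step II, all initial segments are $C$-bi-Lipschitz, and hence so are all runs of layers, with a larger $C$. Property (d) also bounds the parameters.

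By (9) and (11), $|\log(J_T/f)|\le C\varepsilon$ on $B_R$. The map $T$ has bounded displacement and is $C$-bi-Lipschitz, so $|\log(J_T/f)|\le C(1+|x|)$ everywhere.

Each of the three divergences has the form $\int\varphi(\log(q_T/p))\,p$, where $\varphi(t)$ is $e^t-1-t$, $te^t-e^t+1$ or $e^{-t}(e^t-1)^2$. These functions are $O(t^2)$ near zero and $O(e^{2|t|})$ globally. Since $\int_{|x|\ge R}e^{C|x|}d\gamma\le\varepsilon^2$, each divergence is at most $C\varepsilon^2$. Replacing $\varepsilon$ by $\varepsilon/C$ completes the proof. ∎

### B.1 Proof of the Auxiliary Lemma 7

Let $c$ be the exponent in Proposition 1. Set $K=R^5$ and $c_0=5c+9$. Let $j_*$ be the least integer with $\ell_{j_*}^\beta\le\varepsilon R^{-3}$, so that $j_*+1\le CR$. Let $\chi$ be a smooth cutoff that equals one on $B_{2R}$, is supported in $B_{3R}$, and has derivatives of size $O(1/R)$.

*Step I. One flow for each scale.* Put $U_0=\chi u_0$ and $U_j=\chi(u_j-u_{j-1})$, so that $\sum_{j\le j_*}U_j=\chi u_{j_*}$. Since $u(0)=0$, the bounds (4) and (5) give

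$$
\|\nabla^iU_j\|_0\le CRA\,\ell_j^{\beta+2-i}\qquad(0\le i\le m+2).
$$

Let $a=C\delta RA$, which is at most $K^{-c}$. The function $y\mapsto\delta\ell_j^{-2}U_j(\ell_jy)$ is supported in $B_{3R/\ell_j}$, and its norm of order $m+2$ is at most $a\ell_j^\beta$. Apply Proposition 1 to it and rescale by $\ell_j$. This gives a flow $\Phi_j=I+W_j$ with

$$
\|\nabla^i(W_j-\delta\nabla U_j)\|_0\le\frac{Ca}{K}\ell_j^{\beta+1-i},\qquad\|\nabla^iW_j\|_0\le Ca\,\ell_j^{\beta+1-i}\qquad(0\le i\le m). \tag{12}
$$

Let $S_j=\Phi_0\circ\dots\circ\Phi_j$ and $\Phi=S_{j_*}$. The depth of $\Phi$ is at most $\sum_{j\le j_*}K^c(3R/\ell_j)^d\le R^C\varepsilon^{-d/\beta}$. Property (d) follows from Proposition 1 and $\sum_j\|\nabla W_j\|_0\le Ca$.

*Step II. The scales interact weakly.* Write $Y_j=S_j-I$, so that $Y_j=W_j+Y_{j-1}\circ\Phi_j$ with $Y_{-1}=0$. Let $N_j=\max_{1\le i\le m}\ell_j^{i-1}\|\nabla^iY_j\|_0$. The chain rule and (12) give

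$$
N_j\le Ca\ell_j^\beta+(1+Ca\ell_j^\beta)N_{j-1},
$$

and hence $N_j\le Ca$. Now $Y_j=Y_{j-1}+W_j+Z_j$, where

$$
Z_j(x)=\int_0^1\nabla Y_{j-1}\big(x+tW_j(x)\big)\,W_j(x)\,dt .
$$

The chain and product rules give $\|\nabla^iZ_j\|_0\le Ca^2\ell_j^{\beta+1-i}$ for $i\le m-1$. Apply (H4) to $Z_j$ and to the two functions in (12), and sum over the $O(R)$ scales. Since $a\le1/K$, we obtain

$$
V=\nabla(\chi u_{j_*})+E,\qquad\|E\|_{\beta+1}\le CR^2A/K,\qquad\|V\|_{\beta+1}\le CR^2A. \tag{13}
$$

In particular, $\delta\|\nabla V\|_0\le1/2$.

On the support of $\chi$ we have $|u_{j_*}|\le CR\|\nabla u\|_0$. Therefore $\|\nabla(\chi u_{j_*})\|_{\sigma}\le C\|\nabla u\|_{\sigma}$ for each $\sigma$. Properties (a) and (b) follow from (3), (4) and (13).

*Step III. The Jacobian.* Let $\tilde x=\chi(x)x$, so that $\|\tilde x\|_\beta\le CR$. Define $Q$ on $\mathbb R^d$ by

$$
\det(I+\delta\nabla V)\exp\big(-\delta\tilde x\cdot V-\tfrac12\delta^2|V|^2\big)=1+\delta(\operatorname{div}V-\tilde x\cdot V)+Q .
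$$

Expanding the left side and using (H1) and (13) gives $\|Q\|_\beta\le C(\delta R^3A)^2$. On $B_{2R}$, the left side equals $J_\Phi$. So the identity in (c) holds with

$$
e=\operatorname{div}E-\tilde x\cdot E+Q/\delta,\qquad e'=\mathcal L(u_{j_*}-u).
$$

We have $\|e\|_\beta\le CR^3A/K+C\delta R^7A\le A/R$. Summing (5) over $j>j_*$ gives $|e'|\le CR\ell_{j_*}^\beta A\le\varepsilon A/R$ on $B_{2R}$. ∎

### B.2 Proof of Corollary 3

Let $f=p/\gamma$, and let $f_M$ be $f$ clipped to $[1/M,M]$. Put $p_M=f_M\gamma/\bar f_M$ and $p_{M,t}=(P_tf_M)\gamma/\bar f_M$. As $M\to\infty$, we have $\bar f_M\to1$ and $p_M\to p$ in $L^1$. Moreover,

$$
\mathrm{KL}(p\|p_M)\le\int_{f>M}f\log f\,d\gamma+\log\bar f_M,\qquad
\mathrm{KL}(p_M\|p)\le\frac{\int|\log f|\,d\gamma}{M\bar f_M}-\log\bar f_M .
$$

Each bound tends to zero under the corresponding hypothesis.

Fix $M$. Along a sequence $t\to0$, the functions $P_tf_M$ converge to $f_M$ almost everywhere and stay in $[1/M,M]$. Each $p_{M,t}$ lies in some $\mathcal P(1,B)$. By Theorem 2, it is a pointwise limit of flow densities that satisfy $|\log(q_T/\gamma)|\le C(1+|x|)$ with a common constant.

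Dominated convergence applies to both limits and gives the three zero infima. For the forward divergence, we use that $\mathrm{KL}(p\|\gamma)<\infty$ implies $\int|x|\,p<\infty$. For the reverse divergence, Cauchy–Schwarz gives $\int e^{C|x|}|\log f|\,d\gamma<\infty$.

Finally, every flow satisfies $|\log(q_T/\gamma)|\le C_T(1+|x|)$. If $\mathrm{KL}(p\|q_T)$ is finite, then $p$ has a first moment, because $q_T$ has exponential moments. Hence $\mathrm{KL}(p\|\gamma)$ is finite too. ∎

## C Proof of Theorem 4

It suffices to obtain error $5\varepsilon$. Replace $f=p/\gamma$ by $(1-\varepsilon)P_tf+\varepsilon$ with $t$ small. At a cost of $2\varepsilon$, we may thus assume that $f$ is smooth and $\varepsilon\le f\le M$.

The Brenier map between two smooth positive densities on $\mathbb R^d$ is a smooth diffeomorphism (Cordero-Erausquin and Figalli, 2019). Let $S=\nabla\psi$, with $\psi$ convex, be this map from $p$ to $\gamma$. Put $S_t=(1-t)I+tS$, and define $J_{S_t}$ by the usual formula.

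For each $y$, the function $t\mapsto\log J_{S_t}(y)$ is concave on any interval where $\nabla S_t(y)\succeq0$. It equals $0$ at $t=0$ and $\log f(y)$ at $t=1$. Set

$$
\eta=\frac{\varepsilon}{M\log(1/\varepsilon)},\qquad\lambda=\frac{1+\eta}{\eta},\qquad\theta=\frac{\varepsilon}{\log M}.
$$

*Step I. Inverse descent reaches almost all of the mass.* For $z\in\mathbb R^d$, consider the proximal problem

$$
\min_y\ \tfrac12|y-z|^2-\eta\big(\psi(y)-\tfrac12|y|^2\big). \tag{14}
$$

We first check that a minimizer exists. We have $\int e^{|S|^2/4}p<\infty$ and $p\ge\varepsilon\gamma$. By Jensen's inequality, the average of $|S|$ over the unit ball around $y$ is at most $\sqrt2|y|+O(1)$. This bounds the gradient of the local average of $\psi$, and that average dominates $\psi$ by convexity. So $\psi(y)\le|y|^2+O(1)$. Since $\eta<1$, the objective in (14) is coercive.

Let $G$ be the set of points that solve (14) for some $z$. The optimality conditions give $z=S_{-\eta}(y)$ and $\nabla S_{-\eta}(y)\succeq0$. In particular, $G$ is closed and $S_{-\eta}(G)=\mathbb R^d$. Concavity on $[-\eta,1]$ gives $J_{S_{-\eta}}\le f^{-\eta}$ on $G$. By the area formula,

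$$
1\le\int_GJ_{S_{-\eta}}\,d\gamma\le\varepsilon^{-\eta}\gamma(G).
$$

Hence $\gamma(G^c)\le\eta\log(1/\varepsilon)$ and $p(G^c)\le\varepsilon$.

*Step II. A well-conditioned gradient map.* Define

$$
\hat\psi(y)=\sup_\xi\ \mathbb E\big[\psi(y+\xi)-\tfrac\lambda2|\xi|^2\big],
$$

where $\xi$ ranges over centered random vectors with finite support. This function is convex, being a supremum of convex functions. Also, $\hat\psi-\frac\lambda2|\cdot|^2$ is the concave envelope of $\psi-\frac\lambda2|\cdot|^2$, which is bounded above. Thus $\hat\psi$ is $C^{1,1}$ and $0\preceq\nabla^2\hat\psi\preceq\lambda I$.

By (14), the function $\psi-\frac\lambda2|\cdot|^2$ lies below its tangent plane at each point of $G$. So $\hat\psi=\psi$ on $G$. Since $\hat\psi\ge\psi$ everywhere, the gradients also agree on $G$.

Let $\psi_1=(1-\theta)\hat\psi+\frac\theta2|\cdot|^2$. Then $\theta I\preceq\nabla^2\psi_1\preceq\lambda I$, and $\nabla\psi_1=S_{1-\theta}$ on $G$. Concavity on $[0,1]$ gives $J_{S_{1-\theta}}\ge f^{1-\theta}\ge M^{-\theta}f$. Therefore

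$$
\mathrm{TV}(p,q_{S_{1-\theta}})\le1-M^{-\theta}\le\varepsilon .
$$

For a bijection $T$, we have $\mathrm{TV}(p,q_T)=\mathrm{TV}(T_\#p,\gamma)$. The images of $p$ under $\nabla\psi_1$ and $S_{1-\theta}$ differ by at most $p(G^c)$. Hence $\mathrm{TV}(p,q_{\nabla\psi_1})\le2\varepsilon$.

*Step III. Smoothing and localization.* Mollifying $\psi_1$ preserves the Hessian bounds, and the gradients and Hessians converge almost everywhere. By Scheffé's lemma, the densities converge in total variation. So we may assume that $\psi_1$ is smooth.

Let $U=\chi\cdot(\psi_1-\frac12|\cdot|^2)$. Here $\chi\in[0,1]$ is a fixed smooth function of $\log|y|/\log\rho$ that equals one on $B_\rho$ and vanishes outside $B_{\rho^2}$. Since $\psi_1$ grows quadratically and $\nabla\psi_1$ grows linearly,

$$
I+\nabla^2U=(1-\chi)I+\chi\nabla^2\psi_1+O(1/\log\rho).
$$

For large $\rho$, this matrix lies between $\theta I/2$ and $2\lambda I$. The change in total variation is arbitrarily small.

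*Step IV. Radial layers.* For $t\in[0,1]$, the diffeomorphisms $I+t\nabla U$ form the ODE flow of the fields $\nabla U_t$, where

$$
U_t=\big(U+\tfrac t2|\nabla U|^2\big)\circ(I+t\nabla U)^{-1}.
$$

These potentials are smooth in $(t,y)$ and supported in a common ball. Apply Proposition 1 with $m=2$ and $K=n^{1/(2c)}$ to $U_{j/n}/n$, for $0\le j<n$. It gives flows equal to $I+\nabla U_{j/n}/n$ up to an error $o(1/n)$ in $\|\cdot\|_2$, uniformly in $j$.

Their composition $T$ is a consistent Euler scheme for the ODE and for its variational equation. By Grönwall's inequality, $\|T-I-\nabla U\|_1\to0$ as $n\to\infty$. For large $n$, we get $\mathrm{Lip}(T)\le3\lambda$ and $\mathrm{Lip}(T^{-1})\le3/\theta$. Scheffé's lemma applies again, so Steps III and IV together can be made to cost at most $\varepsilon$. ∎

## D Proof of Theorem 5

**A covering bound.** Pad flows to depth $N$ with layers that have $b=0$. Let $T,T'\in\mathcal F(N,D)$ have parameters within $\eta$ of each other. In this paragraph, $C$ depends only on $d$.

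On the allowed parameter set, a layer is $C$-Lipschitz in its parameters, uniformly in $x$. With $r=|x-z|$, the log-determinant of (1) is

$$
(d-1)\log\Big(1+\frac b{\alpha+r}\Big)+\log\Big(1+\frac{b\alpha}{(\alpha+r)^2}\Big).
$$

This is $CD$-Lipschitz in $x$ and in the parameters. The same bounds hold for inverse layers, since layers are $2$-bi-Lipschitz.

Replacing one layer at a time shows that corresponding initial segments of $T$ and $T'$ differ by at most $CND\eta$. Both maps have displacement at most $ND$. Hence

$$
|\log q_T(x)-\log q_{T'}(x)|\le(ND)^C\eta\,(1+|x|). \tag{15}
$$

Divide the parameter space into cubes of side $\eta$, and keep one member of $\mathcal F(N,D)$ from each cube that contains one. This gives a net of size at most $(CD/\eta)^{(d+2)N}$ for $\eta\le1$.

**Lower bounds.** Integrate (15) against $q_T$ and apply Pinsker's inequality. The model densities then have an $\varepsilon$-net in total variation of size $(ND/\varepsilon)^{CN}$.

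Fix a smooth $\varphi\neq0$ with integral zero, supported in the open unit cube. Consider the densities

$$
\gamma+c\,h^\beta\sum_z\omega_z\,\varphi((\cdot-z)/h),\qquad\omega_z\in\{0,1\},
$$

where $z$ ranges over the $h^{-d}$ grid points of $[0,1)^d$. For small $c$, they lie in $\mathcal P(\beta,B)$. The Varshamov–Gilbert bound selects $\exp(c'h^{-d})$ of them with mutual total variation at least $c'h^\beta$.

Taking $h^\beta$ to be a large multiple of $\varepsilon$ and comparing cardinalities proves (i). The pairwise KL divergences are $O(h^{2\beta})$. Fano's inequality, with $h$ a small multiple of $n^{-1/(2\beta+d)}$, then gives the lower bound in (ii) (Tsybakov, 2009, Chapter 2).

**Upper bound.** The parameter sets are compact, so a maximizer exists. For each $N\le n$, (15) gives a net for $\mathcal F(N,n)$ of size at most $n^{C_0N}$, with log-density error at most $n^{-3}(1+|x|)$. Here $C_0$ depends only on $d$. Set $\lambda_d=2(C_0+2)$.

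For any density $q$, we have $\mathbb E\prod_i\sqrt{(q/p)(X_i)}\le e^{-nH^2(p,q)/2}$. Apply Markov's inequality and a union bound. With probability at least $1-1/n$, for every $N$, every density $q$ in the $N$-th net satisfies

$$
nH^2(p,q)\le\sum_i\log\frac pq(X_i)+\lambda_dN\log n. \tag{16}
$$

Let $q_*$ be the density from Theorem 2 with $\varepsilon=n^{-\beta/(2\beta+d)}$, and let $N_*$ be its depth bound. For large $n$, we have $N_*\le n$, and the flow lies in $\mathcal F(N_*,n)$. Since $\mathbb E\prod_i(p/q_*)(X_i)=(1+\chi^2(p\|q_*))^n$, with probability at least $1-C/n$ we have

$$
\sum_i\log\frac p{q_*}(X_i)\le Cn\varepsilon^2+\log n,\qquad\sum_i(1+|X_i|)\le n^3 .
$$

On these events, let $q$ be the net point of $q_{\hat T}$. The two log-likelihoods differ by at most one. By (16) and the optimality of $(\hat N,\hat T)$,

$$
nH^2(p,q)\le Cn\varepsilon^2+\log n+1+\lambda_dN_*\log n\le n\varepsilon^2\log^Cn .
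$$

Finally, $H^2(q_{\hat T},q)\le\mathrm{KL}(q_{\hat T}\|q)\le C/n$. The triangle inequality and the bound $H^2\le2$ on the remaining event complete the proof. ∎

## E Proof of Proposition 1

Constants in this section depend only on $d$ and $m$. We first combine concentric layers so that their tails and their central singularities cancel to high order.

**Lemma 8.** *There are $\tau_0>0$ and a function $\Psi$ with $\int\Psi=1$ such that, for $|\tau|\le\tau_0$, there is a flow*

$$
\Gamma_\tau=I+\tau\nabla\Psi+\tau^2E_\tau
$$

*with at most $C$ layers. These layers have $z=0$, $1\le\alpha\le C$ and $|b|\le C|\tau|$. The derivatives of $\Psi$ and $E_\tau$ of orders $0,\dots,m+2$ are continuous and bounded by $C(1+|x|)^{-d-2}$.*

*Proof.* Let $n=m+d+3$. Compose $2n+1$ maps (1) with center $0$, parameters $\alpha_i=i$, and small strengths $\mathbf b=(b_i)$. The composition sends the radius $r$ to $r+\Delta_{\mathbf b}(r)$. The function $\Delta_{\mathbf b}(r)$ is jointly analytic for $\mathbf b$ near zero and $r\in[0,\infty]$, using the coordinate $1/r$ at infinity. It vanishes at $r=0$.

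Let $\Theta(\mathbf b)\in\mathbb R^{2n}$ list its coefficients of $r,\dots,r^n$ at zero and of $1,r^{-1},\dots,r^{-(n-1)}$ at infinity. We have $\Theta(0)=0$. The part of $\Delta_{\mathbf b}$ that is linear in $\mathbf b$ is $\sum_ib_i\,r/(i+r)$. Up to signs, the components of $d\Theta(0)\mathbf b$ are therefore

$$
\sum_ib_i\,i^{\,j},\qquad -n\le j\le n-1 .
$$

This Vandermonde system has rank $2n$. Its kernel is spanned by the vector $\mathbf c$ in the partial fraction expansion

$$
\phi(r):=\frac{r^{n+1}}{\prod_{i=1}^{2n+1}(i+r)}=\sum_ic_i\frac r{i+r},
$$

because $\phi$ is $O(r^{n+1})$ at zero and $O(r^{-n})$ at infinity.

The implicit function theorem gives an analytic curve $\mathbf b(\tau)=\tau\mathbf c+O(\tau^2)$ with $\Theta(\mathbf b(\tau))=0$. Along it,

$$
\Delta_{\mathbf b(\tau)}(r)=\tau\phi(r)+\tau^2\xi(\tau,r).
$$

Here $\xi$ is jointly analytic, divisible by $r^{n+1}$ at zero, and divisible by $r^{-n}$ at infinity. The inverse of the radial map with parameter $-\tau$ has an expansion of the same form, since analytic inversion preserves these orders of contact with the identity. This covers the second convention.

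It follows that the fields $\phi(|x|)x/|x|$ and $\xi(\tau,|x|)x/|x|$ are $C^n$. Their derivatives up to order $n$ are at most $C(1+|x|)^{-n}$. The first field is the gradient of $\Psi(x)=-\int_{|x|}^\infty\phi(r)\,dr$. This function is $O(|x|^{1-n})$ at infinity and strictly negative, so its integral is finite and nonzero. Rescaling $\Psi$ and $\tau$ by reciprocal constants gives $\int\Psi=1$. ∎

*Proof of Proposition 1.*

*Step I. From a potential to particles.* Let $\Psi_K=K^d\Psi(K\cdot)$. Since $\int|x||\Psi|<\infty$, we have $\|\Psi_K*U-U\|_{m+1}\le Ca/K$. Let $s=K^{-m-3}$ and

$$
U'(x)=\sum_{z\in s\mathbb Z^d\cap B_\rho}s^d\,U(z)\,\Psi_K(x-z).
$$

For $i\le m+1$, the gradient of $z\mapsto U(z)\nabla^i\Psi_K(x-z)$ is at most $CaK^{d+m+2}(1+K|x-z|)^{-d-2}$. Comparing the Riemann sum with the integral, cell by cell, gives $\|U'-\Psi_K*U\|_{m+1}\le CsaK^{m+2}$. Therefore $\|U'-U\|_{m+1}\le Ca/K$.

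For each grid point, let $\tau_z=s^dK^{d+2}U(z)$, so that $|\tau_z|\le aK^2$. Define $v_z$ by

$$
x+v_z(x)=z+K^{-1}\Gamma_{\tau_z}\big(K(x-z)\big).
$$

The terms of $v_z$ that are linear in $\tau_z$ sum to $\nabla U'$.

Let $\zeta_z(x)$ be the supremum of $|\nabla^iv_z(y)|$ over $|y-x|\le1$ and $i\le m+1$. With $c_1=(d+1)(m+3)$, Lemma 8 gives

$$
\sum_z\zeta_z(x)\le\zeta:=CaK^{c_1},\qquad\Big\|\sum_zv_z-\nabla U'\Big\|_m\le\zeta^2 .
$$

Take $c=2c_1+1$. For $K\ge C$, the number $\zeta$ is small, $|\tau_z|\le\tau_0$, and $\zeta^2\le Ca/K$.

*Step II. From a sum to a composition.* Enumerate the grid points, and let $S_l=(I+v_l)\circ\dots\circ(I+v_1)$ with $S_0=I$. Then

$$
S_l-I=\sum_{j\le l}v_j\circ S_{j-1}.
$$

Fix $x$. Suppose that the derivatives of $S_{j-1}-I$ of orders $0,\dots,m$ are at most one at $x$. By the chain rule, those of $v_j\circ S_{j-1}$ are at most $C\zeta_j(x)$. Since $C\zeta\le1$, induction gives $\|S_l-I\|_m\le C\zeta$ for every $l$.

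The chain rule and the mean value theorem now bound the derivatives of $v_j\circ S_{j-1}-v_j$ at $x$, up to order $m$, by $C\zeta\,\zeta_j(x)$. The full composition $\Phi$ therefore satisfies $\|\Phi-I-\sum_zv_z\|_m\le C\zeta^2$. Together with Step I, this gives $\|\Phi-I-\nabla U\|_m\le Ca/K$.

The depth is at most $C(\rho/s)^d\le K^c\rho^d$, and the parameter bounds follow from Lemma 8. An initial segment consists of some $S_l$ followed by at most $C$ layers with $|b|/\alpha\le CaK^2$. It is therefore $2$-bi-Lipschitz for $K\ge C$. ∎
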